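# Minimax Post-Selection Persistency for Smoothing Spline ANOVA Regression with Interactions of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise learning fits a smoothing spline ANOVA model one interaction order at a time. Tan, Lu, Zhang and Liu (2019) bounded the excess risk of its $r$th layer by $\tau^2s\sqrt{r\log d/n}$, where $\tau$ is the constraint radius and $s$ is the size of the selected support. Their bound requires $r<2m$, where $m$ is the smoothness. We determine the minimax excess risk for every order, every support and every radius $\tau\ge1$, with no logarithmic gap. For $r<2m$ the design is arbitrary. For $r\ge2m$ a design condition is unavoidable, and a one-sided condition suffices. The rate changes form at $r=4m$. We also give a necessary and sufficient condition for persistency when the support is selected from the same data by an arbitrary rule. For $r>2m$ and $s=O(\tau)$, a convex program followed by one correction step attains the minimax rate, assuming only that the marginal design densities are bounded.

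**Keywords:** Persistency, nonparametric regression, misspecified models, minimax rates, model selection

## 1. Introduction

A regression function of many variables can be learned only through a simpler approximation. Smoothing spline ANOVA models use a sum of main effects and interactions for this purpose (Lin, 2000). Because the interactions are so numerous, Tan et al. (2019) introduced the layer-wise strategy LASER, which admits an interaction of order $r$ only if its variables survived at order $r-1$. Their Theorem 1 concerns least squares over the class $\mathcal F^{(r)}$ available at the $r$th layer. With $s$ retained components, $d$ covariates and Sobolev smoothness $m$, it states that

$$R(\widehat f^{(r)})-\inf_{f\in\mathcal F^{(r)}}R(f)=O_P\Big(\tau^2\sqrt{\frac{rs^2\log d}{n}}\Big),\qquad r<2m. \tag{1}$$

The model may be misspecified. For bounded $s$, (1) gives persistency when $\tau=o((n/\log d)^{1/4})$, as in Greenshtein and Ritov (2004) and Ravikumar et al. (2009).

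Sharper results are known for neighboring problems. Tsybakov (2003) found the optimal rate of convex aggregation, and Bartlett et al. (2012) enlarged the persistency range for linear regression. Optimal rates for additive and multiple kernel models were obtained, under correct specification and conditions on the design, by Raskutti et al. (2012), Suzuki (2011), Yang and Tokdar (2015) and Yuan and Zhou (2016). Kloft and Blanchard (2011) gave fast excess risk bounds for uncorrelated kernels. Tan and Zhang (2017) proved oracle inequalities that cover ANOVA models. Without a compatibility condition, their out-of-sample bound is quadratic in the radius. Their entropy integral is finite for Sobolev components only if $r<2m$.

The closest work on larger classes is Rakhlin et al. (2017). For bounded classes with empirical entropy $\epsilon^{-p}$, they obtained excess risk $n^{-1/2}\log n$ at $p=2$ and $n^{-1/p}$ for $p>2$. They also exhibited a class on a countable set with a lower bound $n^{-1/(p-1)}$. Our components have $p=r/m$, and they are not uniformly bounded when $p\ge2$.

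In this paper, we replace (1) by matching upper and lower bounds for all $r$. For $r\ge2$, a support of bounded size and $u=\tau^{r/m}/n\le1$, the minimax excess risk has order $\rho_r(u)$, where

$$\rho_q(u)=\begin{cases}u^{2m/(2m+q)},&q<4m,\\ \{u\log(e/u)\}^{1/3},&q=4m,\\ u^{m/(q-m)},&q>4m.\end{cases} \tag{2}$$

We set $\rho_q(0)=0$ and $\rho_q(u)=1$ for $u>1$. Persistency is therefore possible exactly when $\tau=o(n^{m/r})$. For fixed $\tau$ and every $r\ge2m$, the rate is faster than the entropy bounds just quoted. Theorem 1 also gives the exact dependence on the support. Our estimators differ from least squares over $\mathcal F^{(r)}$, which breaks down at $r=2m$.

Section 2 sets up the problem and describes two building blocks. Section 3 contains the estimators and the main results, and Section 4 is a discussion. All proofs are in the Appendix.

## 2. Layer-Wise Learning with a Correction Step

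### 2.1 Problem Setup and Notation

Fix integers $m,r\ge1$ and a number $B\ge2$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $(m,r,B)$. We observe $n\ge4$ independent copies of $(X,Y)\sim P$ on $[0,1]^d\times\mathbb R$, and form four disjoint folds of size $n_0=\lfloor n/4\rfloor$. Let $\eta(x)=\mathbb E[Y\mid X=x]$ and $R(f)=\mathbb E(Y-f(X))^2$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_X)$, and $\|\cdot\|_2$ refers to Lebesgue measure.

For $J\subseteq[d]$, let $\mathcal H_J$ be the tensor product, over $j\in J$, of the order-$m$ Sobolev spaces of functions of $x_j$ with integral zero. Following Tan et al. (2019), we use the isotropic norm $\|f\|_{\mathcal H}^2=\sum_{\|a\|_1\le m}\|D^af\|_2^2$.

A *support* $\mathcal S$ is a family of nonempty subsets of $[d]$ of size at most $r-1$. The candidate family $\sigma(\mathcal S)$ consists of all $r$-subsets of the union of the members of size $r-1$, and we require it to be nonempty. For $r=1$, $\mathcal S$ is empty and $\sigma(\mathcal S)$ consists of the $d$ singletons. Put $\delta(\mathcal S)=\mathcal S\cup\sigma(\mathcal S)$ and, for $\tau\ge1$,

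$$\mathcal F(\mathcal S,\tau)=\Big\{\sum_{J\in\delta(\mathcal S)}f_J:\ f_J\in\mathcal H_J,\ \sum_{J\in\mathcal S}\|f_J\|_{\mathcal H}^2+\sum_{J\in\sigma(\mathcal S)}\|f_J\|_{\mathcal H}\le\tau\Big\}.$$

The class $\mathcal F^{(r)}$ in (1) has the extra restriction $\mathbb Ef_J(X)=0$. All comparison functions in our lower bounds satisfy it, so our results hold for both classes.

Let $\mathcal P(\mathcal S)$ be the set of laws satisfying the following conditions.

**(A1)** $\mathbb E[Y^2\mid X]\le1$.

**(A2)** If $r\ge2m$, then $\|\sum_{J\in\delta(\mathcal S)}f_J\|^2\le B\sum_J\|f_J\|_2^2$ for all $f_J\in\mathcal H_J$.

Up to scaling, (A1) is weaker than boundedness of $Y$, which the sup-norm bracketing in the proof of (1) uses implicitly. Condition (A2) is void in the range of (1). Otherwise it holds whenever the variables occurring in $\mathcal S$ have joint density at most $B$. The design is unknown, and no lower bound on a density or an eigenvalue is assumed.

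**Lemma 1.** *There are a constant $A$ and functions $\phi_{Jk}\in\mathcal H_J$, for $1\le|J|\le r$ and $k\ge1$, such that:*

*(i) $|\phi_{Jk}|\le1$ and $\|\sum_{J,k}\theta_{Jk}\phi_{Jk}\|_2^2\le\sum_{J,k}\theta_{Jk}^2$.*

*(ii) Every $f_J\in\mathcal H_J$ equals $\sum_k\theta_{Jk}\phi_{Jk}$ with $\sum_kk^{2m/|J|}\theta_{Jk}^2\le A^2\|f_J\|_{\mathcal H}^2$. The series converges in $\|\cdot\|_2$, and uniformly if $|J|<2m$.*

We write $\nu=(J,k)$ and $f_\theta=\sum_\nu\theta_\nu\phi_\nu$, and $f_{\theta_J}$ for the part belonging to $J$.

### 2.2 Aggregation and Correction

The first building block turns a prior $\pi$ on functions and one fold into a predictor with values in $[-1,1]$.

**Algorithm 1 (Aggregation).** Set $\beta=1/24$, $\chi(u)=u/(1+2\beta^2u^2)$ and $\pi_1=\pi$. For $i=1,\dots,n_0$:

1. Let $g_i(x)$ be the smallest $g\in n_0^{-1}\mathbb Z\cap[-1,1]$ such that $(y-g)\int\chi(f(x)-g)\,d\pi_i(f)\le2/n_0$ for both $y=\pm1$.
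2. With $u=f(X_i)-g_i(X_i)$ and $v=\beta(Y_i-g_i(X_i))u$, put
$$F_i(f)=\frac{1+v+v^2/2}{1+2\beta^2u^2},\qquad d\pi_{i+1}\propto F_i\,d\pi_i.$$

Output $n_0^{-1}\sum_ig_i$.

This is a variant of the sequential aggregation methods of Audibert (2009), Wintenberger (2017) and van der Hoeven et al. (2023). The polynomial $1+v+v^2/2$ comes from Catoni (2012), and Step 1 follows defensive forecasting (Vovk et al., 2005).

The second building block is one step of $L_2$ boosting (Bühlmann and Yu, 2003) on a fresh fold. Given a predictor $g$, a finite index set $I$ and weights $w_\nu$, the *correction* is

$$h=\sum_{\nu\in I}w_\nu\widehat z_\nu\phi_\nu,\qquad\widehat z_\nu=\frac1{n_0}\sum_i\{Y_i-g(X_i)\}\phi_\nu(X_i). \tag{3}$$

Its variance involves $\sum w_\nu^2$, whereas uniform deviation bounds involve $\sum w_\nu$. This difference moves the critical order from $2m$ to $4m$.

### 2.3 Post-Selection Persistency

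Our estimators need not belong to the comparison class, so their excess risk can be negative. We use the loss

$$\mathcal E(g,\mathcal F)=\Big(R(g)-\inf_{f\in\mathcal F}R(f)\Big)_+.$$

A bound on its expectation implies a statement of the form (1) by Markov's inequality.

A *selection rule* $\widehat{\mathcal S}$ is any support-valued function of the data. An estimator is *post-selection persistent* if $\mathbb E\,\mathcal E(\widehat f,\mathcal F(\widehat{\mathcal S},\tau))\to0$ uniformly over the laws considered. Clipping to $[-1,1]$ does not increase the risk and makes $\mathcal E\le4$. Hence such an estimator exists if and only if one exists with $\mathcal E\to0$ uniformly in probability.

## 3. Nonparametric Regression

### 3.1 Method and Optimization Problem

Take finitely many indices $\nu=(J,k)$ with $J\in\delta(\mathcal S)$, and weights $w_\nu>0$. Call $\nu$ *high* if $r\ge2m$ and $w_\nu\le1/(4B)$, and *low* otherwise. Run Algorithm 1 on fold 1, with independent $N(0,w_\nu/n)$ priors on the low coefficients, to obtain $\widehat g$. Compute the correction $h$ of $\widehat g$ over the high indices on fold 2, and set $\widehat f_w=\widehat g+h$.

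**Proposition 1.** *Let $\alpha=1$ if $r<2m$ and $\alpha=2$ otherwise. For every $P\in\mathcal P(\mathcal S)$ and every $\theta$ supported on the chosen indices,*

$$\mathbb E\big(R(\widehat f_w)-R(f_\theta)\big)_+\lesssim\sum_\nu\frac{\theta_\nu^2}{w_\nu}+\frac1n\Big\{1+\sum_\nu\log(1+w_\nu^\alpha)\Big\}.$$

The estimator in Theorem 1 aggregates a family of these $\widehat f_w$ and is expensive to compute. We therefore also give a convex procedure. Let $\mathcal J$ be a family of nonempty sets of size at most $r$. For $L\ge1$ define

$$\mathcal G(\mathcal J,L)=\Big\{\sum_{J\in\mathcal J}f_J:\ f_J\in\mathcal H_J,\ \sum_J\|f_J\|_{\mathcal H}\le L\Big\}.$$

By Cauchy–Schwarz, this contains $\mathcal F(\mathcal S,\tau)$ if $\mathcal J\supseteq\delta(\mathcal S)$ and $L\ge\tau+\sqrt{|\mathcal S|\tau}$. Let $\bar u$ be $u$ clipped to $[-1,1]$, and let $P_n$ denote the average over fold 1. Put

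$$\ell(u,y)=(y-u)^2-(u-\bar u)^2,\qquad|\theta_J|^2=\sum_kk^{2m/r}\theta_{Jk}^2,\qquad\|f\|_n^2=P_n(1+|Y|)^2f^2.$$

**Algorithm 2 (Corrected layer).** The input is an accuracy $\epsilon>0$. If $\epsilon\ge1$, output $0$. Otherwise set $K=L^2/\epsilon$. Let $D_0=D_1=n^r$ if $r\le2m$. If $r>2m$, let $D_0=(4BK)^{r/(2m)}$ and $D_1=(4BK/\epsilon)^{r/(2m)}$. Put $\kappa^2=\sum_{k\le D_0}k^{-2m/r}$ and $\lambda=16(\kappa+\sqrt{\log|\mathcal J|})/\sqrt{n_0}$.

1. Over coefficients with $J\in\mathcal J$ and $k\le D_0$, solve
$$\text{minimize }\ P_n\ell(f_\theta(X),Y)+\lambda\sum_J\|f_{\theta_J}\|_n\quad\text{subject to }\sum_J|\theta_J|\le AL. \tag{4}$$
Let $\widehat g$ be the fitted function clipped to $[-1,1]$. If $r\le2m$, output $\widehat g$.
2. For each $J$, compute on fold 2 the correction $h_J$ of $\widehat g$ with weights $w_{Jk}=Kk^{-2m/r}$, $D_0<k\le D_1$.
3. Run Algorithm 1 on fold 3 with the uniform prior on the predictors $\widehat g+h_J$.

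The loss $\ell$ is convex in $u$ and is a matching loss in the sense of Auer et al. (1995). The use of an empirical norm together with a smoothness norm follows Koltchinskii and Yuan (2010) and Tan and Zhang (2017). The number of variables in (4), and the cost of the other steps, are $|\mathcal J|$ times a polynomial in $n$.

### 3.2 The Minimax Rate for a Given Support

Let $t_q$ be the number of members of $\mathcal S$ of size $q$. Put $M=|\sigma(\mathcal S)|$, $M_0=\min(M,\tau\sqrt n)$, and

$$u_q=\frac{t_q\tau^{q/(2m)}}n\quad(q<r),\qquad u_r=\frac{M_0^{(1-r/(2m))_+}\,\tau^{r/m}}n.$$

With $\rho_q$ as in (2), define

$$\Psi(\mathcal S,\tau)=\min\Big\{1,\ \sum_{q=1}^r\rho_q(u_q)+\tau\sqrt{\frac{\log(M/M_0)}n}\Big\}.$$

**Theorem 1.** *For all $m,r\ge1$, every support $\mathcal S$, every $\tau\ge1$ and every $n\ge4$,*

$$c\,\Psi(\mathcal S,\tau)\le\inf_{\widehat f}\sup_{P\in\mathcal P(\mathcal S)}\mathbb E\,\mathcal E\big(\widehat f,\mathcal F(\mathcal S,\tau)\big)\le C\,\Psi(\mathcal S,\tau).$$

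*The lower bound holds already for uniform $X$ and $Y\in\{-1,1\}$, and without the positive part in $\mathcal E$.*

The terms with $q<r$ are the cost of refitting the retained components. The term with $q=r$ is the cost of fitting the new layer, and the last term is the cost of searching within it. For $r<2m$ we have $\Psi\lesssim\sqrt{|\mathcal S|\tau/n}+\tau\sqrt{\log(eM)/n}$, and even this crude bound improves on (1). Theorem 1 applies conditionally to a support selected on an independent sample.

The next result explains why both the assumptions and the estimator change at $r=2m$.

**Proposition 2.** *Let $r\ge2m$. If (A2) is dropped, the minimax risk in Theorem 1 equals one for every $n$. Under the uniform design, the empirical squared error almost surely has minimizers over $\mathcal F(\mathcal S,\tau)$ of arbitrarily small norm, whatever $\eta$ is.*

Algorithm 2 needs no condition on the dependence between components.

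**Theorem 2.** *Assume (A1). If $r\ge2m$, assume also that $X_J$ has density at most $B$ for each $J\in\mathcal J$. Run Algorithm 2 with*

$$\epsilon=L\sqrt{\frac{\log(e|\mathcal J|)}n}+\begin{cases}0,&r<2m,\\L\sqrt{\log n/n},&r=2m,\\\rho_r(L^{r/m}/n),&r>2m.\end{cases}$$

*Then $\mathbb E\,\mathcal E(\widehat f,\mathcal G(\mathcal J,L))\lesssim\min(1,\epsilon)$. If $r>2m$, $\mathcal J=\delta(\mathcal S)$, $L=\tau+\sqrt{|\mathcal S|\tau}$ and $|\mathcal S|\lesssim\tau$, this bound has the minimax order $\Psi(\mathcal S,\tau)$.*

Taking for $\mathcal J$ all sets of size at most $r$ covers every selection rule with $|\widehat{\mathcal S}|\le s$. In the range of (1), this replaces the factor $\tau^2s$ by $\tau+\sqrt{s\tau}$.

### 3.3 Data-Dependent Supports and Persistency

We now let the support depend on the whole sample. For given $s$ and $\tau$, put

$$\mathcal F_s=\bigcup_{|\mathcal S|\le s}\mathcal F(\mathcal S,\tau),\qquad\mathcal P_s=\bigcap_{|\mathcal S|\le s}\mathcal P(\mathcal S),\qquad\Psi_s=\min\Big\{1,\max_{|\mathcal S|\le s}\Psi(\mathcal S,\tau)+\frac{s\log(ed)}n\Big\}.$$

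**Theorem 3.** *(a) There is an estimator $\widetilde f$, not depending on $s$ or $\tau$, such that for every $P\in\mathcal P_s$ and every selection rule with $|\widehat{\mathcal S}|\le s$,*

$$\mathbb E\,\mathcal E\big(\widetilde f,\mathcal F(\widehat{\mathcal S},\tau)\big)\le\mathbb E\,\mathcal E(\widetilde f,\mathcal F_s)\le C\Psi_s.$$

*Suppose further that $r\ge2$, $s\ge2^{r+1}$ and $d\ge s^3$.*

*(b) Every estimator has $\sup_{\mathcal P_s}\mathbb E\,\mathcal E(\widehat f,\mathcal F_s)\ge c\Psi_s$.*

*(c) There is a selection rule with $|\widehat{\mathcal S}|\le s$ for which every estimator has $\sup_{\mathcal P_s}\mathbb E\,\mathcal E(\widehat f,\mathcal F(\widehat{\mathcal S},\tau))\ge c\Psi_s^4$.*

*Under these conditions, post-selection persistency is attainable for every selection rule if and only if $\Psi_s\to0$.*

Thus protection against all selection rules is possible exactly when one can compete with the best support. For bounded $s$, the condition reads $\tau=o(n^{m/r})$ and $\log d=o(n)$. By comparison, (1) requires $\tau^4\log d=o(n)$ and $r<2m$.

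## 4. Discussion

The order $r=2m$ marks the end of design-free learning for these classes. Under (A2), the usual nonparametric exponent nevertheless survives misspecification up to $r=4m$. Both thresholds refer to the isotropic norm used in (1). Balls in the mixed-derivative norm of Lin (2000) are smaller and have different rates.

Some questions remain open. We have not shown that $\Psi$ is attainable in polynomial time in every regime. Theorem 3(c) identifies the persistency threshold for the worst selection rule, but not its exact rate. We also have not treated the score matching loss used by Tan et al. (2019) for graphical models.

## Appendix A. Proof of Proposition 1

Lemmas 2–6 are in Appendix F. Throughout the appendices,

$$\Delta(g,f)=R(g)+\tfrac13\|g-f\|^2-R(f).$$

Split $f_\theta=f'+f''$ into its low and high parts. Let $Q$ give the low coefficients independent laws $N(\theta_\nu,w_\nu/\{n(1+w_\nu)\})$. With sums over low indices,

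$$\int R\,dQ\le R(f')+\frac1n\sum\frac{w_\nu}{1+w_\nu},\qquad\mathrm{KL}(Q,\pi)\le\frac12\sum\Big\{\frac{n\theta_\nu^2}{w_\nu}+\log(1+w_\nu)\Big\}.$$

On low indices, $w/(1+w)\le\log(1+w)\lesssim\log(1+w^\alpha)$. By Lemma 2, $\mathbb E\Delta(\widehat g,f')_+$ therefore satisfies the claimed bound. This finishes the proof if there are no high indices.

Otherwise apply Lemma 3 conditionally on fold 1. Its hypothesis follows from (A2) and Lemma 1(i). With sums now over high indices,

$$\|f''\|^2\le B\sum\theta_\nu^2\le\sum\frac{\theta_\nu^2}{w_\nu},\qquad2\langle\eta-\widehat g,f''\rangle-U=\sum(2\theta_\nu z_\nu-w_\nu z_\nu^2)\le\sum\frac{\theta_\nu^2}{w_\nu}.$$

Since $w_\nu^2\lesssim\log(1+w_\nu^2)$ on these indices, the result follows. ∎

## Appendix B. Proof of Theorem 1

For $p=q/m$ and $0<\epsilon\le1$, let $G_q(\epsilon)$ be $\epsilon^{1+p/2}$, $\epsilon^3/\log(e/\epsilon)$ or $\epsilon^{p-1}$ according as $p<4$, $p=4$ or $p>4$. This function is increasing, and

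$$u\le G_q(\rho_q(u))\lesssim u\quad(0<u\le1),\qquad G_q(\epsilon)\le\epsilon^{1+p/2}. \tag{5}$$

The definitions also give $\rho_q(au)\le a\rho_q(u)$ for $a\ge1$, and

$$\rho_r(u_r)\ge\min(1,\tau/\sqrt n)\quad\text{if }r\ge2m\text{ or }M_0=\tau\sqrt n. \tag{6}$$

### B.1 Upper Bound

If $\Psi=1$, use $\widehat f=0$. Otherwise put $\epsilon=\Psi$. Then $\epsilon\ge1/n$, and $u_q\le G_q(\epsilon)$ for all $q$. Let $p=r/m$, $K_q=\tau/\epsilon$ for $q<r$, and $K_r=K=\tau^2/\epsilon$. By (6),

$$\min(M,K)\le M_0,\qquad\text{and}\qquad K\le n\epsilon\ \text{ if }p\ge2. \tag{7}$$

**Truncation.** Fix $f\in\mathcal F(\mathcal S,\tau)$ with $R(f)\le\min(1,\inf_{\mathcal F(\mathcal S,\tau)}R+\epsilon)$. Let $\theta$ contain its coefficients with $k\le D^{(|J|)}$, where the cutoffs are as follows.

If $r\ge2m$, take $D^{(q)}=(K_q/\epsilon)^{q/(2m)}$. Then (A2) and Lemma 1 give

$$\|f-f_\theta\|^2\lesssim\sum_J\frac{\epsilon}{K_{|J|}}\|f_J\|_{\mathcal H}^2\le2\epsilon^2.$$

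If $r<2m$, the tail of $f_J$ beyond $D$ is uniformly bounded by $CD^{1/2-m/r}\|f_J\|_{\mathcal H}$. Choose a common cutoff so large that these tails sum to at most $\epsilon$ throughout the class. In both cases $R(f_\theta)\le R(f)+C\epsilon$, because $R(f)\le1$.

**The estimator.** Let $N=(N_J)_{J\in\sigma(\mathcal S)}$ be a vector of nonnegative integers, and set $N_J=K_{|J|}$ for $J\in\mathcal S$. Define

$$w_{Jk}(N)=N_Jk^{-2m/|J|},\qquad k\le D^{(|J|)},$$

omitting zero weights. Apply Algorithm 1 on fold 3 to the predictors $\widehat f_{w(N)}$, with prior

$$\pi(N)=\prod_{J\in\sigma(\mathcal S)}\frac M{M+K}\Big(\frac K{M+K}\Big)^{N_J}.$$

**A random comparison function.** We use Maurey's sampling argument (Pisier, 1981). For $J\in\sigma(\mathcal S)$ let $b_J=K\|f_J\|_{\mathcal H}/\tau$, so that $\sum b_J\le K$. Draw independent Bernoulli variables $I_J$ with means $\min(1,b_J)$. Set

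$$N_J=I_J\lceil b_J\rceil,\qquad\theta_J^N=I_J\theta_J/\min(1,b_J),$$

with $0/0=0$, and leave the blocks in $\mathcal S$ unchanged. Let $Q$ be the law of $N$. On $\sigma(\mathcal S)$ we have $N_J\le2K$ and $\mathbb E_Q\sum N_J\le2K$.

The function $f_{\theta^N}$ has mean $f_\theta$. Also $\|f_{\theta_J}\|\lesssim\|f_J\|_{\mathcal H}$, by Cauchy–Schwarz if $r<2m$ and by (A2) otherwise. Thus

$$\mathbb E_QR(f_{\theta^N})-R(f_\theta)\le\sum_{0<b_J<1}\frac{\|f_{\theta_J}\|^2}{b_J}\lesssim\frac{\tau^2}K=\epsilon.$$

By Lemma 2 on fold 3 and Proposition 1, it suffices to show that each of the following is $O(\epsilon)$:

$$T_1=\mathbb E_Q\sum_\nu\frac{(\theta^N_\nu)^2}{w_\nu(N)},\qquad T_2=\frac1n\mathbb E_Q\sum_\nu\log(1+w_\nu(N)^\alpha),\qquad T_3=\frac{\mathrm{KL}(Q,\pi)}n.$$

**Upper bound for $T_1$.** The blocks in $\mathcal S$ contribute at most $A^2\epsilon$. For the others, $\sum_kk^{2/p}(\theta_{Jk}^N)^2\le(AN_J\tau/K)^2$. They contribute at most $A^2(\tau/K)^2\,\mathbb E_Q\sum N_J\le2A^2\epsilon$.

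**Upper bound for $T_2$.** By Lemma 4, the blocks of order $q<r$ contribute at most $C\epsilon u_q/G_q(\epsilon)\le C\epsilon$. The same follows for $q=r$ from

$$\mathbb E_Q\sum_{J\in\sigma(\mathcal S)}(N_J/K)^{\min(1,p/2)}\le2M_0^{(1-p/2)_+}.$$

This inequality is immediate for $p\ge2$. For $p<2$, the left side is at most $2M^{1-p/2}$ by Jensen's inequality. It is also at most $2K^{1-p/2}$, since $N_J^{p/2}\le N_J$. Now use (7).

**Upper bound for $T_3$.** We have

$$nT_3\le-\mathbb E_Q\log\pi(N)\le M\log(1+K/M)+2K\log(1+M/K).$$

If $M\le K$ and $p\ge2$, this is at most $3K\le3n\epsilon$. If $M\le K$ and $p<2$, then $M=M_0$ by (7), and it is at most

$$CM(K/M)^{p/2}=Cnu_r\epsilon^{-p/2}\le Cn\epsilon.$$

If $M>K$, it is at most $3K\log(eM/K)$. Here $K\le M_0$ by (7), so

$$\log(eM/K)\le\log(M/M_0)+(M_0/K)^2\le2n\epsilon^2/\tau^2=2n\epsilon/K.$$

This proves the upper bound. Fold 4 has not been used.

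### B.2 Lower Bound

It suffices to treat each term of $\Psi$ separately. Let $X$ be uniform. Let $\psi_{J1},\psi_{J2},\dots$ list the products $\prod_{j\in J}\sqrt2\cos(\pi l_jx_j)$, $l_j\ge1$, in order of increasing $\sum l_j^2$. These functions are orthonormal and bounded by $2^{r/2}$. For each $J$ they are also orthogonal in $\|\cdot\|_{\mathcal H}$, with $\|\psi_{Jk}\|_{\mathcal H}^2\lesssim k^{2m/|J|}$.

**The terms $\rho_q(u_q)$.** Assume $u_q>0$ and put $p=q/m$. Define $(t,b)$ as follows:

- for $q<r$, take $t=t_q$ and $b=\tau$;
- for $q=r\ge2m$, take $t=1$ and $b=\tau^2$;
- for $q=r<2m$, take $t=\lfloor M_0\rfloor$ and $b=\tau^2/t$.

The class contains all sums over $t$ fixed blocks of order $q$ with $\|f_J\|_{\mathcal H}^2\le b/t$. Put $u=tb^{p/2}/n\asymp u_q$ and $\epsilon=\rho_q(u)$. Then $\epsilon\le b$: in the first two cases $b\ge1$, and in the third $t/n\le b$. By (5),

$$nG_q(\epsilon)\lesssim tb^{p/2}. \tag{8}$$

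We construct finite nonnegative sequences $(a_k)$ and $(c_k)$ with

$$t\sum k^{2/p}c_k^2\lesssim b,\quad t\sum a_k^2\lesssim1,\quad c_k\le a_k,\quad t\sum a_kc_k=\epsilon,\quad nt\sum a_k^4\lesssim\epsilon. \tag{9}$$

If $p<4$, take $a_k=c_k=\sqrt{\epsilon/(tD)}$ for $k\le D=\lceil(b/\epsilon)^{p/2}\rceil$. If $p>4$, take $a_k=(tD)^{-1/2}$ and $c_k=\epsilon a_k$ for $k\le D=\lceil(b/\epsilon^2)^{p/2}\rceil$. In both cases the first four relations follow by substitution, and the last follows from (8).

If $p=4$, let $k$ range from $\lceil(b/\epsilon)^2\rceil$ to $D=2\lceil(b/\epsilon^2)^2\rceil$. Over this range $H=\sum1/k\gtrsim\log(e/\epsilon)$. Take

$$a_k^2=\frac{\epsilon^2}{tbH\sqrt k},\qquad c_k=\frac b{\epsilon\sqrt k}\,a_k\le a_k.$$

Then $t\sum\sqrt k\,c_k^2=b$ and $t\sum a_kc_k=\epsilon$. Also $t\sum a_k^2\le2\epsilon^2\sqrt D/(bH)\lesssim1$. Finally, $nt\sum a_k^4=n\epsilon^4/(tb^2H)\lesssim\epsilon$ by (8).

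Apply Lemma 5 with $(\gamma a_k,\gamma^2c_k)$ in each of the $t$ blocks. By (9), its hypotheses hold for a small constant $\gamma$. It gives the lower bound $(\gamma^3/4-C\gamma^4)\epsilon\gtrsim\epsilon$.

**The search term.** Put $\epsilon=\min\{1,\tau\sqrt{\log(M/M_0)/n}\}$. By (6), we need only consider $\log(M/M_0)\ge3$ and $\tau\le\sqrt n$. Let $j=\lfloor\tau^2/\epsilon\rfloor$. Then

$$1\le j\le M_0\le M/20,\qquad n\epsilon\le2j\log(M/j).$$

For each $j$-subset $T$ of $\sigma(\mathcal S)$, the component norms of $\gamma\sqrt{\epsilon/j}\sum_{J\in T}\psi_{J1}$ sum to at most $C\gamma\tau$. Lemma 6 therefore gives the lower bound $c\epsilon$. ∎

## Appendix C. Proof of Proposition 2

For $r\ge2m$, the space $H^m(\mathbb R^r)$ does not embed in $L^\infty$. Hence there are smooth functions equal to one at a given point and of arbitrarily small Sobolev norm. A fixed cutoff localizes them to any given neighborhood. We can thus interpolate any values at finitely many points of $(0,1/2)^r$ by a function supported in that cube and of arbitrarily small norm. Odd reflection about $1/2$ in each coordinate produces an element $g$ of $\mathcal H_J$, for a fixed $J\in\sigma(\mathcal S)$.

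Under the uniform design, the observed values of $X_J$ almost surely lie in distinct reflection orbits of such points. This proves the second claim.

For the first claim, give $N$ points independent random signs and interpolate them. Let $X_J$ be uniform on their orbits, and set $Y=g(X)$. The best risk in the class is zero. A new point lies in an unobserved orbit with probability at least $1-n/N$, and there every estimator has average squared error at least one. Let $N\to\infty$. The estimator $0$ gives the reverse inequality. ∎

## Appendix D. Proof of Theorem 2

Assume $\epsilon<1$ and put $p=r/m$. The quantity $\kappa^2$ is $O(1)$, $O(\log n)$ or $O(K^{p/2-1})$ according as $p<2$, $p=2$ or $p>2$. In the last case, (5) gives $L^2\kappa^2/n\lesssim\epsilon^{1-p/2}L^p/n\le\epsilon^2$. Hence $\lambda L\lesssim\epsilon$ in all cases.

**Uniform deviation.** Let $\Theta$ be the feasible set of (4). Write $\ell_\theta=\ell(f_\theta(X),Y)$, $\Omega(\theta)=\sum_J\|f_{\theta_J}\|_n$ and

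$$Z=\sup_{\theta\in\Theta}\{(P-P_n)\ell_\theta-\lambda\Omega(\theta)\}.$$

By (A1) and Lemma 1, $\mathbb E\Omega(\theta)\le2\sum_J\|f_{\theta_J}\|\lesssim L$ for each $\theta\in\Theta$.

Introduce an independent copy of the fold, marked by primes. The quantity $\Omega''=\sum_J\{\|f_{\theta_J}\|_n^2+(\|f_{\theta_J}\|_n')^2\}^{1/2}$ lies between $(\Omega+\Omega')/2$ and $\Omega+\Omega'$. It is unchanged when an observation is swapped with its copy. Jensen's inequality and symmetrization with independent signs $e_i$ give

$$\mathbb EZ\le C\lambda L+\mathbb E\sup_\Theta\{(P_n'-P_n)\ell_\theta-\lambda\Omega''\}\le C\lambda L+2\,\mathbb E\sup_\Theta\{P_n(e\,\ell_\theta)-\lambda\Omega/2\}.$$

Since $\partial_u\ell=2(\bar u-y)$, the loss is $2(1+|y|)$-Lipschitz. The contraction inequality permits an arbitrary additive term inside the supremum (Meir and Zhang, 2003, Lemma 5). With $S_J=P_n\{e(1+|Y|)f_{\theta_J}\}$, it yields

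$$\mathbb EZ\le C\lambda L+4\,\mathbb E\sup_\Theta\sum_J\{S_J-\lambda\|f_{\theta_J}\|_n/4\}. \tag{10}$$

Condition on the fold. Let $V^2=P_n(1+|Y|)^2$ and

$$\xi_J=\sup\{S_J:V|\theta_J|\le1,\ \|f_{\theta_J}\|_n\le1\},\qquad\xi=\max_J\xi_J.$$

By Cauchy–Schwarz, $\sqrt{n_0}\,\xi_J$ has mean at most $\kappa$. It is a convex $1$-Lipschitz function of the signs, so it exceeds its mean by $x$ with probability at most $\exp(-x^2/8)$ (Boucheron et al., 2013, Theorem 6.10). With $x_0=3(\kappa+\sqrt{\log|\mathcal J|})$, we obtain

$$\mathbb E_e(\xi-\lambda/4)_+\le\frac{|\mathcal J|}{\sqrt{n_0}}\int_{x_0}^\infty\exp(-x^2/8)\,dx\le\frac2{\kappa\sqrt{n_0}}.$$

Moreover, $S_J\le\xi(V|\theta_J|+\|f_{\theta_J}\|_n)$ and $\|f_{\theta_J}\|_n\le\kappa V|\theta_J|$. The supremum in (10) is thus at most $ALV\{\xi+\kappa(\xi-\lambda/4)_+\}$. Since $\mathbb EV\le2$, we conclude that $\mathbb EZ\lesssim\epsilon$.

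**Curvature.** Put $\mathcal L(f)=P\ell(f(X),Y)=R(f)-\|f-\bar f\|^2$. Since $|\eta|\le1$, we have $\mathcal L(f)\ge R(\bar f)$. Let $\widehat\theta$ solve (4), let $\theta^\circ$ minimize $\mathcal L(f_\theta)$ on $\Theta$, and set $\Xi=\mathcal L(f_{\widehat\theta})-\mathcal L(f_{\theta^\circ})$. Then

$$0\le\Xi\le Z+(P_n-P)\ell_{\theta^\circ}+\lambda\Omega(\theta^\circ),$$

so $\mathbb E\Xi\lesssim\epsilon$. An optimization error of $1/n$ does not affect this bound.

The formula for $\partial_u\ell$ gives $\ell(u,y)\ge\ell(a,y)+\partial_u\ell(a,y)(u-a)+(\bar u-\bar a)^2$. Applying this at $a=(u+v)/2$ to both $u$ and $v$ gives

$$\ell(u,y)+\ell(v,y)\ge2\ell(a,y)+\tfrac12(\bar u-\bar v)^2.$$

Since $\Theta$ is convex, for every $\theta\in\Theta$,

$$R(f_\theta)\ge R(\widehat g)-2\Xi+\tfrac12\|\widehat g-\bar f_\theta\|^2+\|f_\theta-\bar f_\theta\|^2.$$

As $x^2/2+y^2\ge(x+y)^2/3$, it follows that

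$$\Delta(\widehat g,f_\theta)\le2\Xi. \tag{11}$$

**Correction.** Fix $f\in\mathcal G(\mathcal J,L)$ with $R(f)\le\min(1,\inf_{\mathcal G}R+\epsilon)$. Let $f'$ and $f''$ be its parts with $k\le D_0$ and $D_0<k\le D_1$. By Lemma 1 and the triangle inequality, the remainder has norm $O(LD_1^{1/2-1/p})$ if $p<2$, and $O(LD_1^{-1/p})$ otherwise. Both are $O(\epsilon)$, so $R(f'+f'')\le R(f)+C\epsilon$. For $p\le2$ we have $f''=0$, and (11) completes the bound.

For $p>2$, the weights in Step 2 are at most $1/(4B)$, and $\|f''\|^2\lesssim L^2D_0^{-2/p}\lesssim\epsilon$. Let $J^*$ maximize $U_J=\sum_kw_{Jk}\langle\eta-\widehat g,\phi_{Jk}\rangle^2$. This index depends on the data only through fold 1. By Cauchy–Schwarz within each block,

$$2\langle\eta-\widehat g,f''\rangle\le2AL\sqrt{U_{J^*}/K}\le U_{J^*}+A^2\epsilon.$$

Lemma 4, with $4BK$ in place of $K$, gives $\sum_kw_{J^*k}^2\lesssim L^p\epsilon/G_r(\epsilon)\le n\epsilon$. Lemma 3 and (11) now show that $\mathbb E(R(\widehat g+h_{J^*})-R(f))_+\lesssim\epsilon$. By Lemma 2, Step 3 adds at most $C\log(e|\mathcal J|)/n\lesssim\epsilon$.

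**Optimality.** In the last assertion $L\asymp\tau$ and $|\mathcal J|\lesssim n\tau^2M/M_0$. We may assume $u_r<1$. Since $p>2$,

$$\tau\sqrt{\frac{\log(Cn\tau^2)}n}\lesssim\frac\tau{\sqrt n}(n\tau^2)^{(p-2)/(2p+4)}=u_r^{2/(2+p)}\le\rho_r(u_r).$$

Hence $\min(1,\epsilon)\lesssim\Psi(\mathcal S,\tau)$, and Theorem 1 supplies the lower bound. ∎

## Appendix E. Proof of Theorem 3

**Part (a).** On folds 1–3, construct the estimator of Appendix B.1 for each support $\mathcal S$ and each radius $2^l$, $l\ge0$. Aggregate on fold 4 with prior proportional to $(2d^r)^{-|\mathcal S|}(l+1)^{-2}$. These weights sum to at most $4$.

Choose a support attaining the smallest value of $\inf_{\mathcal F(\mathcal S,\tau)}R$ among $|\mathcal S|\le s$, and choose $l$ with $\tau\le2^l<2\tau$. This pair is nonrandom, and $\Psi(\mathcal S,2^l)\lesssim\Psi(\mathcal S,\tau)$. If $\Psi_s<1$, then $\{1+\log(l+1)\}/n\lesssim u_r\le\Psi_s$, so Lemma 2 with a point mass gives the claim. If $\Psi_s=1$, use $\mathcal E\le4$.

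**Part (b).** Theorem 1 accounts for $\max\Psi(\mathcal S,\tau)$. Let $j=\lfloor s/2\rfloor$. For a $j$-subset $T$ of $[d]$, let $\mathcal S_T$ consist of the singletons of $T$ and the nonempty proper subsets of $[r]$. This is a support of size at most $s$. Apply Lemma 6 to the $d$ singletons with $\epsilon=\min\{1,j\log(d/j)/n\}$. Its function $f_T$ lies in $\mathcal F(\mathcal S_T,\tau)$, because its squared component norms sum to at most $C\gamma^2$.

**Part (c).** A constant rule gives the lower bound $c\max\Psi(\mathcal S,\tau)$. It remains to find a rule with lower bound $c\min(1,s\log d/n)^4$.

Form $j=\lfloor s/2\rfloor$ disjoint groups of $b=\lfloor d/j\rfloor$ coordinates. Since $d\ge s^3$,

$$\omega:=\tfrac12\min\{1,j\log(b/j)/n\}\asymp\min(1,s\log d/n).$$

Under $P_0$, let $X$ be uniform and let $Y$ be an independent random sign. Let $\Phi$ be the standard normal distribution function. For a set $T$ containing one coordinate from each group, define

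$$W_T=\frac Y{\sqrt j}\sum_{a\in T}\Phi^{-1}(X_a),\qquad A_T=\{W_T\ge\Phi^{-1}(\omega)\},\qquad P_T=P_0(\cdot\mid A_T).$$

The design density of $P_T$ is at most $1/(1-\omega)\le2$, so $P_T\in\mathcal P_s$. It is symmetric under $x\mapsto\mathbf 1-x$.

*The gain from selecting $T$.* Let $f_T=j^{-1/2}\sum_{a\in T}(x_a-1/2)$. Gaussian conditioning gives

$$\mathbb E_0[Yf_T\mid W_T]=\sqrt j\,\{\Phi(W_T/\sqrt{2j-1})-1/2\}.$$

This has mean zero and is nonpositive outside $A_T$. On $\{W_T<\Phi^{-1}(\omega/2)\}$ it is below a negative absolute constant. Hence $\mathbb E_T[Yf_T]\ge c_1\omega$ for some $c_1\in(0,1]$. Also $\mathbb E_Tf_T^2\le1$. Thus $c_1\omega f_T\in\mathcal F(\mathcal S_T,\tau)$ improves on the risk of $0$ by at least $4\gamma$, where $\gamma=c_1^2\omega^2/4$.

It follows that a predictor $g$ with $\|g\|_2\le\gamma$ has $\mathcal E(g,\mathcal F(\mathcal S_T,\tau))\ge(4-2\sqrt2)\gamma\ge\gamma^2$ under $P_T$. A predictor with $\|g\|_2>\gamma$ has loss at least $\gamma^2$ under $P_0$, for every support.

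*The rule.* Under $P_0$, the standard normal variables $W_T$ and $W_{T'}$ have correlation $|T\cap T'|/j$. Expanding the indicators in Hermite polynomials gives $\mathrm{Cov}(1_{A_T},1_{A_{T'}})\le\omega(1-\omega)|T\cap T'|/j$. Consequently,

$$\Big\{\frac{P_0(A_T\cap A_{T'})}{(1-\omega)^2}\Big\}^n\le\exp(2n\omega|T\cap T'|/j)\le(b/j)^{|T\cap T'|}.$$

For independent uniform $T,T'$, the last quantity has mean at most $(1+1/j)^j\le e$.

Let $\Lambda=(1-\omega)^{-n}$ and $N=\lceil\Lambda\rceil$, and draw $T_1,\dots,T_N$ independently and uniformly. Let $Z$ count the indices $l$ for which all $n$ observations lie in $A_{T_l}$. For every list, $\mathbb E_0Z=\mu:=N/\Lambda\in[1,2]$. By averaging, some list has $\mathbb E_0Z^2\le\mu+e\mu^2$. Fix that list. Cauchy–Schwarz gives $P_0^n(Z>0)\ge1/4$. Let $\widehat l$ be the first index counted by $Z$, or $1$ if there is none, and select $\mathcal S_{T_{\widehat l}}$.

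*The lower bound.* If $P_0^n(\|\widehat f\|_2>\gamma)\ge1/8$, the expected loss under $P_0$ is at least $\gamma^2/8$. Otherwise $E=\{Z>0,\ \|\widehat f\|_2\le\gamma\}$ has $P_0^n(E)\ge1/8$, and

$$\frac1N\sum_{l=1}^NP_{T_l}^n(E,\ \widehat l=l)=\frac\Lambda NP_0^n(E)\ge\frac1{16}.$$

The expected loss is then at least $\gamma^2/16\asymp\omega^4$ under some $P_{T_l}$. ∎

## Appendix F. Auxiliary Results

**Proof of Lemma 1.** Let $q=|J|$. By Sobolev extension (Stein, 1970, Chapter VI) and a smooth cutoff, $f_J$ extends to a periodic function on $[-1,2]^q$ with $H^m$ norm at most $C\|f_J\|_{\mathcal H}$. Let $(e_k)$ be the real orthonormal trigonometric basis of that cube, ordered by frequency. Then $|e_k|\le1$, and the coefficients $a_k$ of the extension satisfy $\sum k^{2m/q}a_k^2\lesssim\|f_J\|_{\mathcal H}^2$.

Let $\Pi_J=\prod_{j\in J}(\mathrm{Id}-\int_0^1dx_j)$. On $[0,1]^q$, set $\phi_{Jk}=2^{-q}\Pi_Je_k$ and $\theta_{Jk}=2^qa_k$. The operator $\Pi_J$ is an orthogonal projection that fixes $f_J$ and has sup-norm at most $2^q$. Different spaces $\mathcal H_J$ are orthogonal under Lebesgue measure. These facts give (i) and the expansion in (ii). If $q<2m$, Cauchy–Schwarz gives $\sum|a_k|<\infty$, so the convergence is uniform. ∎

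**Lemma 2.** *Assume (A1), and let $\widehat g$ be the output of Algorithm 1. Let $Q$ be a fixed distribution with mean function $f_Q$ and $\int\|f\|^2dQ<\infty$. There is $\zeta\ge0$ with $\mathbb E\zeta\le3$ such that*

$$R(\widehat g)+\tfrac12\|\widehat g-f_Q\|^2\le\int R\,dQ+\frac{48}{n_0}\{\mathrm{KL}(Q,\pi)+\zeta\}.$$

*Proof.* The integral in Step 1 is $1$-Lipschitz in $g$. If it is nonpositive at $-1$, or nonnegative at $1$, that endpoint is admissible. Otherwise it has a zero, and a nearest grid point is admissible. So $g_i$ exists.

By (A1), $\mathbb E[(Y-g_i)^2\mid X]\le4$. Given the past and $X_i$, the mean of $F_i(f)$ is therefore at most $1+\beta(\eta-g_i)\chi(u)$. The inequality in Step 1 extends by linearity to $y=\eta(X_i)$. Hence $W=\int\prod_iF_i\,d\pi$ satisfies $\mathbb EW\le(1+2\beta/n_0)^{n_0}\le2$.

Next, $(1+v+v^2/2)^{-1}\le\min(2,\,1-v+v^2/2)$. Thus $1/F_i\le1-v+v^2/2+4\beta^2u^2$. Given the past, its mean is at most

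$$1-\beta\langle\eta-g_i,f-g_i\rangle+6\beta^2\|f-g_i\|^2=1-d_i(f)/48,$$

where $d_i(f)=R(g_i)-R(f)+\frac12\|f-g_i\|^2$. So $W'=\int\prod_i\exp(d_i/48)F_i^{-1}\,dQ$ has mean at most one.

The entropy variational inequality and Jensen's inequality give, respectively,

$$\int\sum_i\log F_i\,dQ\le\mathrm{KL}(Q,\pi)+\log W,\qquad\int\sum_i(d_i/48-\log F_i)\,dQ\le\log W'.$$

Add these, use convexity of the risk and the squared norm, and take $\zeta=W+W'$. ∎

**Lemma 3.** *Assume (A1). Let $g$ be fixed with $|g|\le1$. Suppose that $\|\sum_Ia_\nu\phi_\nu\|^2\le B\sum_Ia_\nu^2$ for all $a$, and that $0<w_\nu\le1/(4B)$. Put $z_\nu=\langle\eta-g,\phi_\nu\rangle$ and $U=\sum_Iw_\nu z_\nu^2$. For all $f',f''\in L^2(P_X)$, the correction (3) satisfies*

$$R(g+h)-R(f'+f'')\le\Delta(g,f')+2\|f''\|^2+2\langle\eta-g,f''\rangle-U+\zeta,$$

*where $\zeta\ge0$ and $\mathbb E\zeta\le(2+8B\sum_Iw_\nu^2)/n_0$.*

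*Proof.* Let $e_\nu=\widehat z_\nu-z_\nu$ and $T=\sum w_\nu z_\nu e_\nu$. Then $\mathbb Ee_\nu^2\le4/n_0$ and

$$\mathbb ET^2\le\frac4{n_0}\Big\|\sum w_\nu z_\nu\phi_\nu\Big\|^2\le\frac U{n_0}.$$

We have $\|h\|^2\le U/2+2B\sum w_\nu^2e_\nu^2$ and $2|T|\le U/2+2T^2/U$, with $0/0=0$. Therefore

$$R(g+h)-R(g)=-2U-2T+\|h\|^2\le-U+\zeta,\qquad\zeta=2T^2/U+2B\sum w_\nu^2e_\nu^2.$$

Finally,

$$R(f')-R(f'+f'')=2\langle\eta-g,f''\rangle+2\langle g-f',f''\rangle-\|f''\|^2,$$

and $2\langle g-f',f''\rangle\le\frac13\|g-f'\|^2+3\|f''\|^2$. ∎

**Lemma 4.** *Let $p=q/m$, $K\ge1$, $0<\epsilon\le1$, $D=(K/\epsilon)^{p/2}$ and $0<N\le2K$. Then*

$$\sum_{k\le D}\log(1+N^2k^{-4/p})\lesssim\Big(\frac NK\Big)^{\min(1,p/2)}(\epsilon K)^{p/2}\frac\epsilon{G_q(\epsilon)}.$$

*If $p<2$, the same bound holds for $\sum_{k\ge1}\log(1+Nk^{-2/p})$.*

*Proof.* For $p<2\alpha$, we have $\int_0^\infty\log(1+N^\alpha x^{-2\alpha/p})\,dx=CN^{p/2}$. This proves the case $p<4$ and the last assertion. For $p>4$, the sum is at most $CN^2D^{1-4/p}=CN^2(K/\epsilon)^{p/2-2}$. For $p=4$, it is at most

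$$\int_0^D\log(1+N^2/x)\,dx\le N^2\{1+\log(1+D/N^2)\}\le N^2\{1+2\log(1/\epsilon)+2K/N\}.$$

The last expression is $O(NK\log(e/\epsilon))$. ∎

In the last two lemmas, $X$ is uniform and $Y\in\{-1,1\}$. We write $\mathcal V(\mathcal F)=\inf_{\widehat f}\sup_P\{\mathbb ER(\widehat f)-\inf_{\mathcal F}R\}$, with the supremum over such laws. By clipping, we may assume $|\widehat f|\le1$.

**Lemma 5.** *Let $\psi_\nu$ be finitely many orthonormal functions bounded by $2^{r/2}$. Let $a_\nu,c_\nu\ge0$ with $\sum a_\nu^2\le2^{-r}$. If $\mathcal F$ contains all the sums $\sum\pm c_\nu\psi_\nu$, then*

$$\mathcal V(\mathcal F)\ge\sum_\nu(a_\nu c_\nu/4-c_\nu^2-na_\nu^4).$$

*Proof.* Let $\xi$ be a standard Gaussian vector. Put $Z_\xi=\sum a_\nu\xi_\nu\psi_\nu$ and $\eta_\xi=\frac12\sin Z_\xi$. The likelihood relative to $\eta=0$ is $p_\xi=\prod_i(1+Y_i\eta_\xi(X_i))$. The Fisher information for $\xi_\nu$ is $n\int(\partial_\nu\eta_\xi)^2/(1-\eta_\xi^2)\le na_\nu^2$.

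For fixed data, $F(\xi)=\langle\widehat f,\eta_\xi\rangle$ is odd and so has mean zero. Let $\xi'$ be an independent copy of $\xi$. The Gaussian covariance identity (Bobkov et al., 2001) gives

$$\mathbb E_\xi[F(\xi)p_\xi]=\int_0^1\mathbb E\big[\nabla F(t\xi+\sqrt{1-t^2}\,\xi')\cdot\nabla p_\xi\big]\,dt.$$

Since $\partial_\nu F=\frac12a_\nu\langle\widehat f\cos Z,\psi_\nu\rangle$, Bessel's inequality bounds the inner product by

$$\tfrac12\|\widehat f\|\,p_\xi\Big\{\sum a_\nu^2(\partial_\nu\log p_\xi)^2\Big\}^{1/2}.$$

Integrate over the data and apply Cauchy–Schwarz. Under the joint law of $\xi$ and the data,

$$2\,\mathbb E\langle\widehat f,\eta_\xi\rangle\le\big(\mathbb E\|\widehat f\|^2\big)^{1/2}\Big(n\sum a_\nu^4\Big)^{1/2}.$$

Hence $\mathbb E\{R(\widehat f)-R(0)\}\ge-n\sum a_\nu^4$.

Now compare with $f_\xi=\sum c_\nu\,\mathrm{sign}(\xi_\nu)\psi_\nu\in\mathcal F$. For $0\le a\le1$, the bound $\sin x\ge x-x^3/6$ on $x\ge0$ gives $\mathbb E\sin(a|\xi_\nu|)\ge a/2$. Thus, pointwise in $x$,

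$$\psi_\nu\,\mathbb E[\mathrm{sign}(\xi_\nu)\sin Z_\xi]=\psi_\nu\,\mathbb E\sin(a_\nu\psi_\nu|\xi_\nu|)\,\exp\Big(-\tfrac12\sum_{\mu\ne\nu}a_\mu^2\psi_\mu^2\Big)\ge\frac{a_\nu\psi_\nu^2}4.$$

So $\mathbb E\{R(0)-R(f_\xi)\}\ge\sum(a_\nu c_\nu/4-c_\nu^2)$. Adding the two bounds proves the lemma. ∎

**Lemma 6.** *Consider $M$ distinct nonempty sets of size at most $r$. Let $j$ be an integer with $1\le j\le M/20$, and let $0<\epsilon\le1$ satisfy $n\epsilon\le2j\log(M/j)$. For a sufficiently small constant $\gamma$, suppose that $\mathcal F$ contains $f_T=\gamma\sqrt{\epsilon/j}\sum_{J\in T}\psi_{J1}$ for every subfamily $T$ of size $j$. Then $\mathcal V(\mathcal F)\ge c\epsilon$.*

*Proof.* There is a collection $\mathcal T$ of such subfamilies with pairwise symmetric differences at least $j/2$ and $\log|\mathcal T|\ge0.233\,j\log(M/j)$ (Massart, 2007, Lemma 4.10). In particular, $|\mathcal T|\ge3$.

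Take $\eta_T=\frac12\sin(2f_T)$, so that $|\eta_T-f_T|\le f_T^2$. The function $f_T$ is a multilinear polynomial of degree at most $r$ in independent symmetric variables with variance one and fourth moment $3/2$. Bonami's inequality $\mathbb Ef_T^4\le9^r(\mathbb Ef_T^2)^2$ therefore applies (O'Donnell, 2014, Section 9.1). It gives $\|\eta_T-f_T\|\le3^r\gamma^2\epsilon$. For small $\gamma$, the $\eta_T$ are thus separated by at least $\gamma\sqrt\epsilon/2$.

The divergence of each sample law from that with $\eta=0$ is at most $n\|\eta_T\|^2\le n\gamma^2\epsilon\le9\gamma^2\log|\mathcal T|$. By Fano's inequality, every test has average error at least $1-\log2/\log3-9\gamma^2\ge1/3$. Hence, for some $T$,

$$\mathbb ER(\widehat f)-R(f_T)=\mathbb E\|\widehat f-\eta_T\|^2-\|f_T-\eta_T\|^2\ge\gamma^2\epsilon/48-9^r\gamma^4\epsilon^2\ge c\epsilon.\qquad∎$$
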